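# A codimension-two law for the gate cost of the state efficient ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state efficient ansatz (SEA) prepares a state through its Schmidt decomposition. Its universality relies on local circuits of exponential size, which leaves open whether it represents physical ground states efficiently beyond one dimension. We determine its worst-case gate cost in the trivial gapped phase on a $d$-dimensional lattice of side $L$. Although the entanglement across the cut grows as $L^{d-1}$, we prove that $\exp(\tilde O(L^{d-2}))$ gates suffice, without ancillas. In two dimensions, every ground state in the trivial or toric-code phase therefore has an SEA of quasi-polynomial size. The exponent is optimal under coding-theoretic assumptions. In particular, if decoding random linear codes is exponentially hard, a constant-depth state in three dimensions requires an SEA of size $\exp(\Omega(L))$. The main tool is a circuit that restores the Schmidt form after a local non-unitary operation, with polynomial overhead at any Schmidt rank.

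***Introduction.***— A variational quantum eigensolver [1] needs an ansatz that contains the ground state and can be trained despite barren plateaus [2]. Liu, Liu, Huang, Zhang and Wang [3] proposed the SEA for this purpose. It loads Schmidt coefficients on one half of the system, copies the index with CNOT gates, and rotates each half to its Schmidt basis. The same form underlies Plesch–Brukner state preparation [4], entanglement forging [5] and variational state diagonalization [6].

Ref. [3] shows that the SEA reaches every state when its local circuits are universal, and invokes the area law to justify using few CNOTs. However, a universal circuit on $N$ qubits has order $4^N$ gates. The area law limits the number of Schmidt vectors, but it does not say whether a small circuit produces them.

Small circuits are known for gapped chains cut at a point, where polynomially many Schmidt vectors suffice [7], and for stabilizer and Gaussian states [8]. In two dimensions, a straight cut typically carries $2^{\Theta(L)}$ relevant Schmidt vectors. They are eigenvectors of a boundary Hamiltonian that need not be integrable [9]. Tensor-network representations of Schmidt bases have been studied numerically [10], but we know of no earlier general bound below exponential in the area of the cut.

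On the negative side, local transformations of general efficiently preparable states can be cryptographically hard [11]. So can estimating the entanglement of shallow circuits and ground states [12]. These results do not determine the cost of the Schmidt form across a flat cut.

This work determines that cost, up to polylogarithmic factors in the exponent, which $\tilde O$ and $\tilde\Omega$ hide.

| Dimension | Brute force near the cut | Upper bound (Prop. 3) | Conditional lower bound (Prop. 4) |
|---|---|---|---|
| $2$ | $\exp(\tilde O(L))$ | $\exp(\operatorname{polylog}L)$ | – |
| $3$ | $\exp(\tilde O(L^2))$ | $\exp(\tilde O(L))$ | $\exp(\Omega(L))$ |
| $d\ge4$ | $\exp(\tilde O(L^{d-1}))$ | $\exp(\tilde O(L^{d-2}))$ | $\exp(\tilde\Omega(L^{d-2}))$ |

The logarithm of the cost thus scales with a cross-section of the cut, which has codimension two.

***Restoring the Schmidt Form.***— An SEA on subsystems $A,B$ outputs
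$$(U_2\otimes U_3)\,\mathrm{CNOT}^{\otimes M}\,(U_1\otimes I)|0\rangle|0\rangle .$$
Its *size* is its number of one- and two-qubit gates. Errors are measured in vector norm, and $0<\varepsilon\le1/2$ throughout. In our constructions, $U_1$ acts only on the $M$ control qubits and prepares $\sum_k\lambda_k|k\rangle$.

We identify $\sum_{x,y}X_{xy}|x\rangle_A|y\rangle_B$ with the matrix $X$, so the vector norm becomes the Frobenius norm $\|X\|_2$. The output is then $U\Lambda V^\dagger$, with $U=U_2$, $V=\overline{U_3}$ and $\Lambda=\operatorname{diag}(\lambda_k)$. Appending qubits in $|0\rangle$ pads a matrix with zeros, and we leave this implicit. We call $\Lambda$ *sorted* if $\lambda_0\ge\lambda_1\ge\dots\ge0$.

A local unitary is absorbed into $U$ or $V$. A local non-unitary operation can change every Schmidt vector on both sides. The next proposition shows that the form can nevertheless be restored.

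**Proposition 1.** *Let $\Lambda$ be sorted on $N$ qubits, with $\|\Lambda\|_2\le1$. Let $T=(\langle0|\otimes I)W(|0\rangle\otimes I)$, where the circuit $W$ has $s\ge1$ gates and $a\le N$ ancillas. There are circuits $U,V$ of size $s\cdot\operatorname{poly}(N/\varepsilon)$ on $N+O(a+\log(N/\varepsilon))$ qubits, and a sorted $\Lambda'$, such that*
$$\|T\Lambda-U\Lambda'V^\dagger\|_2\le\varepsilon .$$

No assumption is made on the rank or the condition number. For $\Lambda\propto I$, this gives a polynomial-size approximate singular value decomposition, in normalized Frobenius norm, of every efficiently block-encoded matrix.

Singular value transformation [13] changes singular values but does not map singular vectors to computational basis states. To obtain such a map, we group nearly equal singular values and match each group to an interval of basis states, using a short sum of Pauli operators. This is analogous to randomized range finding and deflation in numerical linear algebra [14]. Exponentially small singular values are reached by capping the large entries of $\Lambda$, which is a perturbation of comparatively low rank. The proof is in Sec. II of the Supplemental Material.

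Two segments of a matrix product state can be joined by a non-unitary operation on their bond indices. If $A$ holds these indices, Proposition 1 applies. We join segments along a binary tree, a pattern also used for matrix product unitaries [15].

**Proposition 2.** *Let $|\psi\rangle$ be a state on a chain of $n\ge2$ sites with at most $\nu$ qubits each. Suppose that its Schmidt rank between the first $j$ sites and the rest is at most $2^\nu$ for every $j$. Divide the qubits between $A$ and $B$ arbitrarily, and put $\Gamma=\nu\log n+\log(1/\varepsilon)$. Then $|\psi\rangle$ is within $\varepsilon$ of an SEA of size $2^{O(\Gamma\log n)}$ on $O(n\Gamma)$ qubits.*

The entanglement between $A$ and $B$ may be extensive, as it is between the two legs of a ladder. The proof is in Sec. III.

***Gapped Ground States.***— Consider the lattice $\{1,\dots,L\}^d$, with $L$ even, $d\ge2$ fixed, and a fixed number of qubits per site. Let $A=\{x_1\le L/2\}$ and let $B$ be its complement. Two states are *in the same phase* if they are the ground states at the ends of a smooth path of finite-range Hamiltonians with unique ground states. The range, the norms of the terms and their derivatives, and the inverse gap must be bounded independently of $L$.

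We say that $|\psi_0\rangle$ is *grown from the cut* if, for every $R\ge1$,
$$|\psi_0\rangle=(W_A\otimes W_B)|\phi_R\rangle|0\cdots0\rangle ,$$
where:

- $|\phi_R\rangle$ lives within distance $O(R)$ of the cut, and has Schmidt rank $2^{O(RL^{d-2})}$ across every hyperplane perpendicular to the second axis;
- $W_A$ and $W_B$ are polynomial-size circuits in $A$ and $B$ that touch no qubit within distance $R$ of the cut.

Product states have this property. So does the planar toric-code state, the uniform superposition of closed-loop configurations on the grid. For it, take $|\phi_R\rangle$ to be the same state on a strip. This state factorizes once the $O(R)$ edges crossing a transverse line are fixed. Each further plaquette is added by a Hadamard gate on a fresh edge and CNOTs to its other three edges.

**Proposition 3 (main upper bound).** *Let $|\psi\rangle$ be in the same phase as a state grown from the cut. Then $|\psi\rangle$ is within $\varepsilon$ of an SEA without ancillas that has*
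$$\text{size}\le\exp\!\big(O(L^{d-2}\log^{c}(L/\varepsilon))\big),\qquad M=O(L^{d-1}\log^5(L/\varepsilon)),$$
*where $c$ depends only on $d$. Its coefficients are sorted, and $U_1$ has size $\operatorname{poly}(L/\varepsilon)$.*

For $d=2$, a single quasi-polynomial circuit $U_2$ therefore diagonalizes the reduced state $\rho_A$ up to trace distance $\varepsilon$, with the eigenvalues in decreasing order. No locality or integrability of the entanglement Hamiltonian is assumed. The proof is in Sec. IV.

***Optimality of the Exponent.***— Let $\mathsf H$ be a uniformly random binary $\frac m2\times m$ matrix. Let $e\in\{0,1\}^m$ have independent bits, each equal to one with probability $1/10$.

**Assumption 1.** Quantum circuits that distinguish $(\mathsf H,\mathsf He)$ from $(\mathsf H,\text{uniform})$ with advantage $1/5$ have size $2^{\Omega(m)}$.

This is exponential hardness of learning parity with noise, given linearly many samples. The known quantum decoding algorithms take exponential time [16]. For $d\ge4$ we need a less standard version.

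**Assumption 2.** The same hardness holds for some sequence of fixed matrices $\mathsf H$ computed by XOR circuits of size $\tilde O(m)$. In addition, with probability $1-o(1)$, $e$ is the only vector of weight at most $0.105m$ with syndrome $\mathsf He$.

Typical Toeplitz matrices are candidates for Assumption 2.

**Proposition 4 (lower bound).** *There are states in the trivial phase, prepared by geometrically local circuits of constant depth, for which every SEA with error at most $1/20$ satisfies*
$$\operatorname{size}(U_2)+\operatorname{size}(U_3)\ge\begin{cases}\exp(\Omega(L)),& d=3,\text{ under Assumption 1},\\ \exp(\tilde\Omega(L^{d-2})),& d\ge4,\text{ under Assumption 2}.\end{cases}$$
*This holds for any $M$ and any $U_1$, even with clean ancillas.*

The states use a local randomized encoding of a noisy linear map, following the idea of Applebaum, Ishai and Kushilevitz [17]. Their Schmidt coefficients record the weight of $e$, and an SEA lets one read this weight from the syndrome. The reduction has polynomial overhead, so superpolynomial hardness of the decoding problem already excludes polynomial-size SEAs. The proof is in Sec. V.

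***Concluding remarks.***— For the phases considered here, the Schmidt form costs at most quasi-polynomially many gates in two dimensions. In three dimensions, under Assumption 1, it can cost exponentially more than an ordinary circuit for the same state. Both statements also apply to the circuits used in Schmidt-based entanglement forging.

These results concern the existence of circuits and give no training guarantee. We leave open whether polynomial size suffices in two dimensions, and whether the upper bound extends to chiral phases.

---

# Supplemental Material

## I. Preliminaries

We write $\|\cdot\|$ for the operator norm and
$$\widehat Z=|0\rangle\langle1|\otimes Z+|1\rangle\langle0|\otimes Z^\dagger$$
for the Hermitian dilation of $Z$. Basis states are numbered $0,\dots,2^N-1$. An interval of them is a disjoint union of at most $2N$ subcubes. Multi-controlled one-qubit gates, and addition of a constant modulo $2^N$, take $O(N^2)$ gates and no ancillas [18].

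A matrix $X$ is *$(N,s,\varepsilon)$-decomposable* if $\|X-U\Lambda V^\dagger\|_2\le\varepsilon$ for a sorted $\Lambda$ and $N$-qubit circuits $U,V$ of size at most $s$.

**Lemma S1.** *A sorted $\Lambda$ with $\|\Lambda\|_2\le2$ is within $\varepsilon$ of a sorted $\Lambda'\le\Lambda$ with $\operatorname{poly}(N/\varepsilon)$ distinct entries. A sorted unit vector with $h$ distinct entries can be prepared with $\operatorname{poly}(N,h)$ gates and no ancillas.*

**Proof.** Set the entries below $\varepsilon2^{-N/2-1}$ to zero, and round the others down to powers of $1+\varepsilon/4$. Each change costs at most $\varepsilon/2$.

For the second claim, prepare the bits in order, by rotations conditioned on the preceding bits. If the vector is constant on the interval defined by a prefix, the rotation can be $R_y(\pi/2)$. At most $h$ prefixes of each length need a correction, and each correction is one multi-controlled rotation. ∎

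Rounding and normalizing shows that an $(N,s,\varepsilon/4)$-decomposable state is within $\varepsilon$ of an SEA with $M=N$, local circuits of size at most $s$, and $U_1$ of size $\operatorname{poly}(N/\varepsilon)$.

**Lemma S2.** *Let the unit vectors $X,X'$ be $(N,s,\varepsilon)$-decomposable, with $\varepsilon\le1/10$. Then $X\otimes X'$ is $(2N+1,\,2s+\operatorname{poly}(N/\varepsilon),\,5\varepsilon)$-decomposable.*

**Proof.** Round both diagonal factors by Lemma S1. The tensor product then has error at most $(1+2\varepsilon)^2-1\le5\varepsilon$. Its diagonal factor is constant on each of polynomially many subcubes $Q_l$ that partition the basis. It remains to sort this factor.

Assign consecutive intervals to the subcubes, in decreasing order of their values. A permutation circuit $W_l$, made of qubit swaps, bit flips and addition of a constant, maps $Q_l$ onto its interval.

Add a flag qubit. Conjugate the gate that flips the flag on $Q_l$ by the flag-controlled $W_l$. The result exchanges $|0\rangle|x\rangle$ with $|1\rangle W_l|x\rangle$ for $x\in Q_l$, and fixes all other basis states. Apply these exchanges for every $l$, then flip the flag. Doing this on both sides sorts the diagonal. ∎

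A circuit *block-encodes* $Z$ with normalization $\alpha$ if its ancilla-zero block is $Z/\alpha$. Adjoints, products, linear combinations and dilations have standard block encodings [13]. We also use the following known fact.

**Lemma S3.** *Let a Hermitian $Z$ be block-encoded with normalization $\alpha\ge1$, using $s$ gates and $a$ ancillas. Let $f:\mathbb R\to\mathbb C$ be $\beta$-Lipschitz, with $\beta\ge1$ and $|f|\le1$, and let $0<\xi\le1/2$. With $s\cdot\operatorname{poly}(a,\alpha\beta/\xi)$ gates and $a+O(1)$ ancillas, one can:*

1. *block-encode, with constant normalization, a matrix within $\xi$ of $f(Z)$ in operator norm;*
2. *if $|f|\equiv1$, implement a unitary $W$ with $\|W(|0\rangle\otimes I)-|0\rangle\otimes f(Z)\|\le\xi$.*

Part 1 follows from Jackson's approximation theorem and polynomial eigenvalue transformation [13]. Part 2 then follows by robust oblivious amplitude amplification [13].

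**Lemma S4.** *Let $Y,Z$ be Hermitian and let $f$ be $\beta$-Lipschitz. Then $\|f(Y)-f(Z)\|_2\le\beta\|Y-Z\|_2$. If also $\beta\ge1$, $0\le f\le1$, and $f$ is supported in $[0,3]$, then*
$$\|f(Y)-f(Z)\|_2=O\big(\beta\sqrt{\operatorname{rank}(Y-Z)}\big).$$

**Proof.** In eigenbases of $Y$ and $Z$, every function $f$ satisfies
$$\|f(Y)-f(Z)\|_2^2=\sum_{i,j}|f(y_i)-f(z_j)|^2\,|\langle y_i|z_j\rangle|^2 .$$
This gives the first claim.

For the second, put $h(x)=1/(x+\mathrm i)$. If $y$ or $z$ lies in $[0,3]$, then
$$|h(y)-h(z)|\ge\frac{|y-z|}{4(4+|y-z|)} .$$
Hence $|f(y)-f(z)|\le O(\beta)|h(y)-h(z)|$ for all real $y,z$. The identity above gives $\|f(Y)-f(Z)\|_2\le O(\beta)\|h(Y)-h(Z)\|_2$. Finally, $h(Y)-h(Z)=h(Y)(Z-Y)h(Z)$ has operator norm at most $2$ and rank at most $\operatorname{rank}(Y-Z)$. ∎

## II. Proof of Proposition 1

We first show that a short Pauli sum can match two subspaces of equal dimension.

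**Lemma S5.** *Let $D=2^b$, $r\ge\mu D$ and $0<\mu,\delta\le1$. Let $E$ be an $r\times D$ matrix with $\frac12I\le EE^\dagger\le I$, and let $\iota$ be a $D\times r$ isometry. Put $\eta=\delta^4\mu/32$. There is a matrix*
$$G=\eta\sum_{l=1}^q\omega_lP_l,\qquad q\le\eta^{-6},$$
*with $b$-qubit Pauli operators $P_l$ and phases $\omega_l\in\{\pm1,\pm\mathrm i\}$, such that $EG\iota$ has at most $\delta^2r$ singular values below $1$.*

**Proof.** Start from $G=0$ and add terms one at a time. For $Z=EG\iota$, define
$$\Phi(Z)=\ln\det(I+Z^\dagger Z)=\ln\det(I+\mathrm i\widehat Z).$$
The matrix $\mathcal R=(I+\mathrm i\widehat Z)^{-1}$ is a contraction. Its diagonal blocks are $\mathcal R_0=(I+ZZ^\dagger)^{-1}$ and $\mathcal R_1=(I+Z^\dagger Z)^{-1}$. For $\|Y\|\le1$, expanding $\operatorname{Re}\operatorname{Tr}\ln(I+\mathrm i\eta\mathcal R\widehat Y)$ gives
$$\Phi(Z+\eta Y)-\Phi(Z)\ge\operatorname{Re}\Big[\mathrm i\eta\operatorname{Tr}(\mathcal R\widehat Y)+\tfrac{\eta^2}2\operatorname{Tr}\big((\mathcal R\widehat Y)^2\big)\Big]-2r\eta^3 .$$

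Take $Y=\omega EP\iota$, with $\omega$ and $P$ uniformly random. Averaging over $\omega$ removes the linear term and the terms containing $\omega^2$ or $\bar\omega^2$. The bracket becomes
$$\eta^2\operatorname{Tr}\big(\mathcal R_0\,EP\iota\,\mathcal R_1\,\iota^\dagger PE^\dagger\big).$$
The Pauli average of $PQP$ is $\operatorname{Tr}(Q)I/D$ for every $Q$. So the mean of this expression is at least $\eta^2\operatorname{Tr}\mathcal R_0\operatorname{Tr}\mathcal R_1/(2D)$.

Suppose that more than $\delta^2r$ singular values of $Z$ are below $1$. Then both traces are at least $\delta^2r/2$, and some choice of $\omega,P$ increases $\Phi$ by at least
$$\eta^2\delta^4\mu r/8-2r\eta^3=2r\eta^3 .$$
After $q$ such steps, $\|Z\|\le q$. Therefore $2qr\eta^3\le r\ln(1+q^2)\le2r\sqrt q$, and the process stops with $q\le\eta^{-6}$. ∎

**Proof of Proposition 1.** Put $\delta=\varepsilon/20$. In this proof, "polynomial" means $(N/\varepsilon)^{O(1)}$. By Lemma S1, at a cost $\delta$ in error, we may assume that $\Lambda$ has polynomially many distinct entries. Write
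$$X=T\Lambda=\sum_i\sigma_i|a_i\rangle\langle b_i|,\qquad \sigma_0\ge\sigma_1\ge\cdots,\qquad \sum_i\sigma_i^2\le1 .$$
We will take $\Lambda'=\operatorname{diag}(\sigma_i)$.

*Step 1: group the singular values.* Let $\tau_j=(1+\delta)^{-j}$. Let $J$ be the least integer with $(1+\delta)\tau_J\le\delta2^{-N/2}$; it is polynomial. Let $\kappa\le\delta/16$ be an inverse polynomial, to be fixed in Step 4.

For $0\le j\le J$, the interval $(\tau_j,(1+\delta)\tau_j)$ contains at most $\tau_j^{-2}$ singular values. By the pigeonhole principle, it contains a point $t_j$ with
$$\#\{i:|\sigma_i-t_j|<4\kappa\tau_j\}=O\big(\kappa/(\delta\tau_j^2)\big).\tag{S1}$$

For $j\ge1$, let $I_j=\{i:t_j\le\sigma_i<t_{j-1}\}$ and $r_j=|I_j|$. Each $I_j$ is an interval. Define three isometries on $\mathbb C^{I_j}$:
$$\mathsf A_j=\sum_{i\in I_j}|a_i\rangle\langle i|,\qquad \mathsf B_j=\sum_{i\in I_j}|b_i\rangle\langle i|,\qquad \iota_j=\sum_{i\in I_j}|i\rangle\langle i| .$$

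Call $j$ *heavy* if $r_jt_j^2\ge\delta^2/J$. From now on, sums over $j$ include only heavy indices. Then
$$\Big\|X-\sum_jt_j\mathsf A_j\mathsf B_j^\dagger\Big\|_2=\Big\|\Lambda'-\sum_jt_j\iota_j\iota_j^\dagger\Big\|_2\le4\delta.\tag{S2}$$
Indeed, rounding down to $t_j$ costs at most $2\delta$. The other groups cost at most $\delta$, and so do the singular values below $t_J$.

*Step 2: match each group to its interval.* Fix a heavy $j$ and write $t=t_j\le1$. Let $D$ be the least power of two that is at least $4/t^2$, or $2^N$ if that is smaller. Then $I_j\subseteq\{0,\dots,D-1\}$, and
$$r_j/D\ge\mu:=\delta^2/(8J).$$

Let $\Pi$ project onto the first $D$ basis states. Since $\Lambda$ is sorted, $\lambda_k\le t/2$ for $k\ge D$. Thus $\|X(I-\Pi)\|\le t/2$. Because $\mathsf B_j^\dagger=\operatorname{diag}(\sigma_i^{-1})_{i\in I_j}\mathsf A_j^\dagger X$, it follows that $\|\mathsf B_j^\dagger(I-\Pi)\|\le1/2$. Hence $\mathsf B_j^\dagger\Pi\mathsf B_j\ge\frac34I$.

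Apply Lemma S5, with $E$ consisting of the first $D$ columns of $\mathsf B_j^\dagger$. Extend the resulting matrix by zero and call it $G_j$. Write the singular value decomposition
$$Z_j=\mathsf B_j^\dagger G_j\iota_j=\sum_lz_l|x_l\rangle\langle y_l| .$$
At most $\delta^2r_j$ of the $z_l$ are below $1$. The norm of $G_j$ and its number of Pauli terms are bounded by a polynomial that does not depend on $\kappa$. Set
$$X_j=t_j\sum_{l:\,z_l\ge1}\mathsf A_j|x_l\rangle\langle x_l|\mathsf B_j^\dagger,\qquad \Delta_j=t_j\sum_{l:\,z_l\ge1}\iota_j|y_l\rangle\langle y_l|\iota_j^\dagger .$$
By (S2) and $\sum_jr_jt_j^2\le1$,
$$\Big\|X-\sum_jX_j\Big\|_2\le5\delta,\qquad\Big\|\Lambda'-\sum_j\Delta_j\Big\|_2\le5\delta.\tag{S3}$$

*Step 3: define ideal unitaries.* Add a flag qubit on each side. Let $g(x)=\max(-1,\min(1,x))$ and
$$S(K)=\exp\big(-\tfrac{\mathrm i\pi}2g(\widehat K)\big).$$
If $|x\rangle,|y\rangle$ are left and right singular vectors of $K$ with singular value at least $1$, then $S(K)|0\rangle|x\rangle=-\mathrm i|1\rangle|y\rangle$. Also, $S(K)$ fixes the kernel of $\widehat K$. Define
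$$K_j^A=\mathsf A_jZ_j\iota_j^\dagger,\qquad K_j^B=\mathsf B_jZ_j\iota_j^\dagger,$$
$$Y_j=|1\rangle\langle1|\otimes\sum_{j'<j}\Delta_{j'}+|0\rangle\langle0|\otimes\sum_{j'\ge j}X_{j'} .$$
Different groups have orthogonal left spaces, right spaces and intervals. So for heavy $j$,
$$S(K_j^A)\,Y_j\,S(K_j^B)^\dagger=Y_{j+1}.\tag{S4}$$
For the other $j$, we have $Y_j=Y_{j+1}$. Always $\|Y_j\|_2\le1$.

*Step 4: approximate $K_j^A$ and $K_j^B$.* Again fix a heavy $j$ and put $t=t_j$. Let $F$ be the spectral projector of $\widehat X$ on $[t_j,t_{j-1})$. Two of its blocks are $F_{01}=\frac12\mathsf A_j\mathsf B_j^\dagger$ and $F_{11}=\frac12\mathsf B_j\mathsf B_j^\dagger$. Therefore
$$K_j^A=2F_{01}G_j\iota_j\iota_j^\dagger,\qquad K_j^B=2F_{11}G_j\iota_j\iota_j^\dagger.\tag{S5}$$

Let $f$ equal $1$ on $[1,t_{j-1}/t]$ and fall linearly to $0$ over a distance $\kappa$ on each side. By (S1),
$$\|F-f(\widehat X/t)\|_2=O\big(\sqrt{\kappa/\delta}\,/t\big).$$

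The norm of $X/t$ may be exponentially large. We therefore replace $X$ by $X_c=T\min(\Lambda,t/\kappa^2)$. At most $\kappa^4/t^2$ entries of $\Lambda$ exceed the cap, so $\operatorname{rank}(X-X_c)\le\kappa^4/t^2$. Lemma S4 gives
$$\|f(\widehat X/t)-f(\widehat X_c/t)\|_2=O(\kappa/t).$$

The diagonal matrix $\min(\Lambda/t,\kappa^{-2})$ is block-encoded, with normalization $\kappa^{-2}$, by polynomially many multi-controlled rotations. Lemma S3 then block-encodes a matrix $\tilde F$ with $\|\tilde F-f(\widehat X_c/t)\|\le\kappa$.

Define $\tilde K_j^A,\tilde K_j^B$ by (S5), with $\tilde F$ in place of $F$. Since $r_j\le t^{-2}$, on either side
$$\|\tilde K_j-K_j\|_2\le2\|G_j\|\Big(\|F-f(\widehat X_c/t)\|_2+\kappa\sqrt{r_j}\Big)=O\big(\|G_j\|\sqrt{\kappa/\delta}\,/t\big).$$
Put $\xi=\delta/J$, and fix the inverse polynomial $\kappa$ so that this is at most $\xi/t$. Each $\tilde K_j$ has a block encoding with polynomial normalization, $s\cdot\operatorname{poly}(N/\varepsilon)$ gates and $O(a+\log(N/\varepsilon))$ ancillas.

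*Step 5: add the errors.* Lemma S4 gives $\|S(\tilde K_j)-S(K_j)\|_2\le3\xi/t_j$ on either side. Both unitaries fix $|1\rangle|i\rangle$ for $i\notin I_j$, because $K_j$ and $\tilde K_j$ both end in the factor $\iota_j^\dagger$. Their difference therefore annihilates the first summand of $Y_j$. The second summand has operator norm at most $t_j$. Consequently,
$$\|(S(\tilde K_j^A)-S(K_j^A))Y_j\|_2\le3\xi,\qquad\|Y_j(S(\tilde K_j^B)-S(K_j^B))^\dagger\|_2\le3\xi .$$

Implement each $S(\tilde K_j)$ to error $\xi$ by Lemma S3. The two circuits then realize (S4), with ancillas in $|0\rangle$, up to error $8\xi$. We reuse the same ancillas for every $j$. Since the circuits are unitary, the errors add to at most $8J\xi=8\delta$.

Finally, flip both flags, and let $U^\dagger,V^\dagger$ be the complete circuits on the two sides. Including (S3) and the initial rounding, the total error is at most $19\delta<\varepsilon$. There are at most $J$ stages, which gives the stated size. ∎

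## III. Proof of Proposition 2

**Proof.** Add empty sites so that $n=2^h$. For an interval $I$ of the chain, let $\{|e^I_\alpha\rangle\}$ be an orthonormal basis of the support of the reduced state on $I$. Its dimension $m_I$ is at most $4^\nu$, since $I$ has at most two boundaries. Define
$$|\phi_I\rangle=m_I^{-1/2}\sum_{\alpha=0}^{m_I-1}|e^I_\alpha\rangle|\alpha\rangle ,$$
where the last register has $2\nu$ qubits and belongs to $A$. For the whole chain, this state is $|\psi\rangle|0\rangle$.

Let $I,I'$ be adjacent intervals. The support on $I\cup I'$ lies in the tensor product of their supports, so
$$|e^{I\cup I'}_\gamma\rangle=\sum_{\alpha,\beta}Q_{\gamma,\alpha\beta}|e^I_\alpha\rangle|e^{I'}_\beta\rangle$$
for a matrix with orthonormal rows. The operator $Q=\sum Q_{\gamma,\alpha\beta}|\gamma,0\rangle\langle\alpha,\beta|$ is thus a contraction on $4\nu$ qubits of $A$. It has a block encoding with one ancilla and $2^{O(\nu)}$ gates. Moreover,
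$$Q|\phi_I\rangle|\phi_{I'}\rangle=\theta\,|\phi_{I\cup I'}\rangle|0\rangle,\qquad\theta=\sqrt{\frac{m_{I\cup I'}}{m_Im_{I'}}}\ge4^{-\nu}.$$

Put $\varepsilon_l=\frac\varepsilon4(6\cdot4^\nu)^{l-h}$, so that $\log(1/\varepsilon_l)=O(\Gamma)$. We show by induction that $|\phi_I\rangle$ is $(N_l,s_l,\varepsilon_l)$-decomposable for every dyadic interval of length $2^l$. For $l=0$, exact synthesis gives $N_0=3\nu$ and $s_0=2^{O(\nu)}$.

For the inductive step, Lemma S2 approximates $|\phi_I\rangle|\phi_{I'}\rangle$ within $5\varepsilon_l$ by some $U\Lambda V^\dagger$, where $\|\Lambda\|_2\le2$. Apply Proposition 1 to $T=QU$ and $\Lambda/2$, with accuracy $\varepsilon_l/2$. Multiply the resulting diagonal factor by $2/\theta$, and absorb $V$ into the right circuit. This approximates $|\phi_{I\cup I'}\rangle$ within $6\varepsilon_l/\theta\le\varepsilon_{l+1}$.

The resources satisfy
$$N_{l+1}\le2N_l+O(\Gamma+\log N_l),\qquad s_{l+1}\le2^{O(\Gamma)}N_l^{O(1)}s_l .$$
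Hence $N_l=O(2^l\Gamma)$ and $s_h=2^{O(\Gamma\log n)}$. The remark after Lemma S1 gives the SEA. ∎

## IV. Proof of Proposition 3

We use quasi-adiabatic continuation in the following form [19]. Two states in the same phase are related, up to a global phase, by unit-time evolution under a Hamiltonian $\sum_Z\Psi(Z,u)$. The term $\Psi(Z,u)$ acts on the sites in $Z$, and
$$\sum_{Z\ni x,y}\|\Psi(Z,u)\|\le F(|x-y|).$$
Here $F$ is independent of $L$ and satisfies $F(r)=O(e^{-\sqrt r})$ and $\sum_zF(|x-z|)F(|z-y|)=O(F(|x-y|))$.

The Lieb–Robinson bound consequently holds for the evolution under any subfamily of these terms. Up to time one, observables of norm one that start at distance $r$ have commutator at most $\operatorname{poly}(L)e^{-\sqrt r}$. The next lemma is the block decomposition of Ref. [20], applied to this evolution.

**Lemma S6.** *The evolution is within $\varepsilon$, in operator norm, of a circuit of depth $3^d$ whose gates act on boxes of side $O(\ell)$, where $\ell=O(\log^2(L/\varepsilon))$.*

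**Proof.** Delete the terms of diameter greater than $\ell$. For a family $\mathcal T$ of remaining terms, let $U_{\mathcal T}$ denote its evolution. Choose parallel coordinate hyperplanes at spacing $8\ell$, and let $\mathcal T_0\subseteq\mathcal T$ consist of the terms crossing none of them.

The unitary $U_{\mathcal T_0}^\dagger U_{\mathcal T}$ is generated by the crossing terms, evolved under $\mathcal T_0$. By the Lieb–Robinson bound, we may restrict the evolution of each crossing term to the slab $S$ of half-width $3\ell$ around its hyperplane. This gives
$$U_{\mathcal T}\approx U_{\mathcal T_0}\prod_SU_{\mathcal T_0\cap S}^\dagger U_{\mathcal T\cap S},$$
where the intersections retain the terms contained in $S$.

The right side has three layers. Each consists of evolutions, or their inverses, on disjoint slabs of width $O(\ell)$. Repeat the construction for every factor in the other coordinate directions. All errors together are at most $\operatorname{poly}(L)e^{-\sqrt\ell}$. ∎

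**Proof of Proposition 3.** By Lemma S6, $|\psi\rangle$ is within $\varepsilon/2$ of $C|\psi_0\rangle$, where $C$ is such a circuit and $|\psi_0\rangle$ is grown from the cut.

Let $C_\partial$ consist of the gates that cross the cut, together with all gates in their past light cones. It is supported within some distance $R=O(\ell)$ of the cut. The other gates can be applied afterwards, so $C=(C_A\otimes C_B)C_\partial$.

Use the growth property with this $R$. Since $W_A\otimes W_B$ commutes with $C_\partial$,
$$C|\psi_0\rangle=(C_AW_A\otimes C_BW_B)\,\big(C_\partial|\phi_R\rangle\big)|0\cdots0\rangle .$$

Slice the strip along the second axis. This gives a chain of $L$ sites with $O(\ell L^{d-2})$ qubits each. In each layer of $C_\partial$, the gates crossing a given transverse hyperplane involve $O(\ell^2L^{d-2})$ qubits in total. Thus $C_\partial|\phi_R\rangle$ satisfies the hypothesis of Proposition 2 with $\nu=O(\ell^2L^{d-2})$.

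With accuracy $\varepsilon/2$, we obtain an SEA on $M=O(L^{d-1}\log^5(L/\varepsilon))$ qubits per side, of size $\exp(O(L^{d-2}\log^6(L/\varepsilon)))$. If each half of the lattice has at least $M$ qubits, its qubits in $|0\rangle$ supply the ancillas. Absorbing $C_AW_A$ and $C_BW_B$ into $U_2$ and $U_3$ adds $\operatorname{poly}(L)2^{O(\ell^d)}$ gates.

Otherwise $L=O(\log^5(L/\varepsilon))$. Exact synthesis of the Schmidt bases, with $2^{O(L^d)}$ gates, then already satisfies the claimed bounds. In both cases, Lemma S1 provides $U_1$. ∎

## V. Proof of Proposition 4

The following inequality is the standard estimate behind the Araki–Yamagami inequality [21].

**Lemma S7.** *Let $X=\sum_i\sigma_i|a_i\rangle\langle b_i|$ and $Y=\sum_p\lambda_p|u_p\rangle\langle v_p|$, where $\sigma_i\ge0$ and all four families are complete orthonormal bases. Then*
$$\sum_{i,p}(\sigma_i-|\lambda_p|)^2\big(|\langle a_i|u_p\rangle|^2+|\langle b_i|v_p\rangle|^2\big)\le2\|X-Y\|_2^2 .$$

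**Proof.** Expand both sides. By completeness, the terms in $\sigma_i^2$ and $|\lambda_p|^2$ agree. For the cross terms, use $2|\alpha\beta|\le|\alpha|^2+|\beta|^2$. ∎

**Proof of Proposition 4.** We begin with $d=3$.

*Step 1: construct the state.* The map $e\mapsto\mathsf He$ is computed on an $\frac m2\times m$ grid by the gates
$$x_{ij}=x_{i-1,j},\qquad s_{ij}=s_{i,j-1}\oplus\mathsf H_{ij}x_{ij}.$$
Here $x_{0j}=e_j$ and $s_{i0}=0$, and the outputs are the $s_{im}$. For fixed $\mathsf H$, every gate is linear.

Give each gate $g$ an independent uniform bit $w_g$, and give input $j$ the bit $e_j$. Let $c_g$ be the XOR of $w_g$ with the function of $g$ evaluated on the bits of its predecessors. Put
$$z=(\mathsf H,e,w),\qquad \mathcal E(z)=(\mathsf H,c,w_{\rm out}),$$
where $w_{\rm out}$ lists the bits of the output gates.

For fixed $(\mathsf H,e)$, the map $w\mapsto c$ is triangular and hence bijective. So $c$ is uniform and independent of $(\mathsf H,e)$. By linearity,
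$$w_{\rm out}=\mathsf He\oplus o_{\mathsf H}(c),\tag{S6}$$
where $o_{\mathsf H}(c)$ is the efficiently computable value obtained for $e=0$.

Let $P$ be the product distribution of $z$, and define
$$|\psi\rangle=\sum_z\sqrt{P(z)}\,|\mathcal E(z)\rangle_A|z\rangle_B .$$
Lay the grid along the cut, with $m=\Theta(L)$, and leave all other qubits in $|0\rangle$. Each bit of $\mathcal E(z)$ depends on a bounded number of nearby bits of $z$. Hence a geometrically local circuit $C$ of constant depth prepares $|\psi\rangle$.

Interpolate each gate of $C$ from the identity, and conjugate $\sum_x|1\rangle\langle1|_x$ by the resulting circuit. This is a finite-range path with gap one, so $|\psi\rangle$ is in the trivial phase.

*Step 2: identify its Schmidt coefficients.* Call $z$ *good* if $e$ is the unique vector of weight at most $0.105m$ with its syndrome. There are at most $2^{0.49m}$ vectors of such weight. Each one other than $e$ has the same syndrome with probability $2^{-m/2}$. Thus $z$ is good with probability $1-o(1)$.

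By (S6), $\mathcal E$ is injective on good $z$. Therefore
$$X=\sum_{z\ \rm good}\sqrt{P(z)}\,|\mathcal E(z)\rangle\langle z|$$
is within $o(1)$ of $|\psi\rangle$, and this sum is a singular value decomposition. Its singular values are proportional to $3^{-|e|}$. Complete its singular bases $a_i,b_i$ with computational basis states of singular value zero.

*Step 3: read the weight from an SEA.* Suppose that an SEA has error $\varepsilon\le1/20$ and that $U_2,U_3$ have total size $s$. Pad both sides to the same number of qubits. Write
$$U_1|0\rangle=\sum_{k\in\{0,1\}^M}\lambda_k|k\rangle|\chi_{k,0}\rangle ,$$
and complete each unit vector $\chi_{k,0}$ to an orthonormal basis $\chi_{k,l}$. For $p=(k,l)$, put $u_p=U_2|k\rangle|\chi_{k,l}\rangle$ and $v_p=\overline{U_3}|k,l\rangle$. Set $\lambda_p=\lambda_k$ if $l=0$, and $\lambda_p=0$ otherwise. The SEA output is $Y=\sum_p\lambda_p|u_p\rangle\langle v_p|$.

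Say that $i$ and $p$ *match* if $\sigma_i/\sqrt3<|\lambda_p|<\sqrt3\,\sigma_i$. If they do not match, then $(\sigma_i-|\lambda_p|)^2\ge\frac16\max(\sigma_i^2,|\lambda_p|^2)$. Lemma S7 gives
$$\sum_{i,p\ \text{not matching}}\big(\sigma_i^2|\langle a_i|u_p\rangle|^2+|\lambda_p|^2|\langle b_i|v_p\rangle|^2\big)\le12\varepsilon^2+o(1).\tag{S7}$$

On input $(\mathsf H,y)$, run the following estimator.

1. Choose a uniform $c$ and prepare $|\mathsf H,c,y\oplus o_{\mathsf H}(c)\rangle$.
2. Apply $U_2^\dagger$ and measure $k$.
3. Prepare $U_3|k,0\rangle$, measure it, and return the Hamming weight of its $e$ register.

If $y=\mathsf He$, the first step prepares $|\mathcal E(z)\rangle$ with $z\sim P$. For the analysis, imagine that $l$ is measured too, so that the second step yields $p=(k,l)$. The probability that $z$ fails to match $p$ is the first part of the sum (S7), up to $o(1)$. A match forces $l=0$.

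The distribution of $p$ is that of measuring the $A$ side of $|\psi\rangle$ in the basis $u_p$. It is therefore within total variation distance $\varepsilon$ of $|\lambda_p|^2$. So the probability that $l=0$ and the last outcome fails to match $p$ is at most $\varepsilon$ plus the second part of (S7).

If both matches occur, the two singular values differ by a factor less than $3$, and the weights agree. The estimator therefore returns $|e|$ except with probability at most
$$12\varepsilon^2+\varepsilon+o(1)\le0.08+o(1).$$

*Step 4: distinguish.* Given $(\mathsf H,y)$, choose a uniform index $j$, and let $h_j$ be the $j$th column of $\mathsf H$. Run the estimator independently on $y$ and on $y\oplus h_j$. Accept if the second answer is strictly larger.

If $y$ is uniform, the two inputs are exchangeable, so the acceptance probability is at most $1/2$.

If $y=\mathsf He$, then $e_j=0$ with probability $9/10$. In that case, flipping bit $j$ gives a vector $e'$ with $|e'|=|e|+1$. Restricted to this event, the law of $(\mathsf H,e')$ has density $9|e'|/m$ relative to the original law of $(\mathsf H,e)$. This density is always at most $9$, and is at most $1$ outside a set of probability $o(1)$. Hence the acceptance probability is at least
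$$0.9-2(0.08)-o(1)=0.74-o(1).$$

For large $m$, the advantage exceeds $1/5$. The distinguisher has size $O(s)+\operatorname{poly}(L)$, so Assumption 1 gives $s=2^{\Omega(L)}$.

*Step 5: higher dimensions.* For $d\ge4$, use the fixed matrix of Assumption 2. Adding copy gates makes its circuit a bounded-degree graph with $\tilde O(m)$ vertices. Place these vertices on a $(d-2)$-dimensional grid of side $L_0=\tilde O(m^{1/(d-2)})$, and split the edges into a bounded number of matchings.

Every permutation of this grid can be realized by $O(L_0)$ rounds of disjoint nearest-neighbour swaps [22]. For each matching, draw these rounds along one further coordinate direction, and then run the wires straight back. Replace each wire by a chain of copy gates. This lays out the circuit on a $(d-1)$-dimensional grid of side $O(L_0)$, with a bounded number of gates per cell and only local connections.

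The circuit thus fits along the cut with $m=\tilde\Omega(L^{d-2})$. Steps 1–4 apply as before, with the uniqueness in Step 2 supplied by Assumption 2. They give $s=\exp(\tilde\Omega(L^{d-2}))$. ∎
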